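# The Cycle Complexity of Grey-Scale and Composite DNA Synthesis under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Photolithographic synthesis that aims at one sequence per spot stores at most one bit per cycle, for every alphabet size. A spot holds many molecules, however, so a cycle can write a probability, either by partial exposure or by mixing nucleotides. The difficulty is that the reads then cannot be aligned with the cycles. We show that this costs only a bounded number of bits per cycle, however many reads are taken. We assume $t$ independent reads of a spot and a known memoryless insertion, deletion and substitution channel. Its inserted and substituted symbols are uniform, and it retains a symbol with any positive probability. The capacity in bits per cycle is then $\frac12\log_2t+O(1)$ for partial exposure over $q\ge3$ symbols, and $\frac{q-1}2\log_2t+O(1)$ for mixtures of $q\ge2$ symbols. The bounds hold for every number of cycles. For mixtures we also find the exact additive constant as $t\to\infty$ and the error rates tend to zero, at any relative speed. The codes are not explicit.

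## I. Introduction

An array synthesizer grows DNA on many spots in parallel. In photolithographic synthesis, each cycle offers one nucleotide, and light selects the spots that receive it. The number of cycles governs the writing time, which makes bits per cycle a basic measure of a DNA storage system.

Lenz et al. [2], [3] computed this rate for the alternating supersequence. Zrihan, Yaakobi and Yakhini [1] studied larger alphabets, motivated in part by composite letters. They showed that the rate is at most $H(\rho)$ for oligos whose length is a fraction $\rho$ of the number of cycles, and at most $1$ in general. Four nucleotides already give about $0.947$. Offering several nucleotides per cycle raises the rate, but not beyond $\log_2q$ for an alphabet of size $q$ [4].

These bounds count sequences. Composite letters [5], [6] instead assign a distribution of sequences to a spot. Without errors, $t$ reads of a composite letter form a multinomial channel [7], whose capacity grows like $\frac{q-1}2\log_2t$ [8]. It is not clear that this growth survives deletions. Reaching it means resolving probabilities to precision $t^{-1/2}$, while at any given position a constant fraction of the reads is misaligned. Deterministic markers do not settle the matter, since a fixed fraction of marker cycles forfeits a fixed fraction of $\log t$. Partial exposure is harder still, because writing a probability itself creates random deletions.

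Let $d$ be the number of free probabilities per cycle, so $d=1$ for partial exposure and $d=q-1$ for mixtures. In the model of Section II we prove two results.

- **Theorem 1.** At every noise level that retains symbols with positive probability, the largest code for $C$ cycles and $t$ reads stores $C\left(\frac d2\log_2t+O(1)\right)$ bits. The $O(1)$ term is uniform in $C$ and $t$. Partial exposure requires $q\ge3$.
- **Theorem 2.** For mixtures, the capacity is $\frac d2\log_2\frac t{2\pi e}+\log_2\frac{\pi^{q/2}}{\Gamma(q/2)}+o(1)$ as $t\to\infty$ and the error rates tend to zero.

The closest earlier work is by Rivkin, Valiant and Valiant [11], who study the recovery of a string of probabilities from deletion traces. They prove a superpolynomial worst-case lower bound, and a polynomial upper bound for random strings at small deletion probability. Walter et al. [9] treat composite codes with a bounded total number of deletions. Tegin and Duman [10] design practical receivers for composite letters with random synchronization errors. Coded trace reconstruction [12], [13] concerns deterministic strings, whose rate is bounded. Jain et al. [14] modulate reaction times in enzymatic synthesis and decode from many copies. To our knowledge, the growth of the capacity with $t$ was not known in either of our settings at a fixed positive deletion rate.

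Our construction uses a watermark in the spirit of Davey and MacKay [15]. It is indexed by a synchronization string, with a suffix test adapted from Haeupler and Shahrasbi [16]; such strings were used for traces in [13]. The main step bounds a Jacobian determinant by analytic continuation from a noiseless machine, where the Jacobian is the identity. This follows the pattern of Herman's subharmonicity method [17]. Complex analysis enters trace reconstruction in a different way in [18]. A counting lemma, in the spirit of Yomdin [19], then turns the determinant into a number of codewords.

Section II gives the model and the upper bounds. Section III proves Theorem 1, Section IV proves Theorem 2, and Section V discusses limitations.

## II. Preliminaries and Problem Formulation

Logarithms are binary. The letter $K$ denotes positive constants that do not depend on $C$ or $t$ and may change from line to line. The norm of a matrix is its Euclidean operator norm.

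### A. Synthesis with Random Outcomes

Let $\Sigma_q=\{1,\dots,q\}$, and let $A_q=a_1a_2\cdots=12\cdots q12\cdots q\cdots$ be the alternating sequence. A *program* $\theta=(\theta_1,\dots,\theta_C)$ specifies a distribution for the outcome of each cycle. We consider two modes.

- **Grey-scale mode** ($q\ge3$, $d=1$). Cycle $i$ appends $a_i$ or nothing. The probability of appending can be set anywhere in a fixed interval $[p_-,p_+]$, where $0\le p_-<p_+\le1$. The interval allows for stray light and incomplete coupling.
- **Mixture mode** ($q\ge2$, $d=q-1$). Cycle $i$ appends one symbol, with an arbitrary distribution on $\Sigma_q$.

A molecule is the concatenation of independent outcomes. A *read* is a molecule passed through a channel $\mathsf{Ch}(\gamma,\delta,r)$, which treats the symbols independently. For each symbol, it first emits a geometric number of independent uniform symbols, with mean $\gamma\ge0$. It then retains the symbol with probability $r$, deletes it with probability $\delta$, and otherwise replaces it by a uniform symbol. We always assume $r>0$.

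A *code* is a set of programs with a possibly randomized decoder, which knows the channel and receives $t$ independent reads. Its *error* is the largest decoding error probability over its programs. Let $\mathsf{cap}_t$ be the supremum of the rates $R$ for which there are codes with at least $2^{RC}$ programs and error tending to zero as $C\to\infty$.

### B. Information-Theoretic Upper Bounds

Let $J\triangleq\pi^{q/2}/\Gamma(q/2)$.

**Lemma 1.** A code with error at most $1/2$ has at most $2(4t)^{dC/2}$ programs. In grey-scale mode this holds for every supersequence. In mixture mode,
$$\mathsf{cap}_t\le\frac d2\log\frac t{2\pi e}+\log J+o(1)\qquad(t\to\infty),\tag{1}$$
uniformly over the channel.

*Proof.* Reveal to the decoder the table $y$ of the outcomes of all $t$ molecules in all cycles. The sum of the success probabilities of the programs is then at most $\sum_y\max_\theta P_\theta(y)\le S^C$. Here $S$ is the same sum for one cycle with an unrestricted distribution. For two outcomes, $S\le2\sqrt t$ by the Krichevsky–Trofimov bound [20]. Splitting off one outcome at a time gives $S\le(2\sqrt t)^d$.

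The table is also the output of $C$ uses of the channel that returns $t$ independent samples from its input distribution. Xie and Barron [8] proved that the capacity of this channel is the right side of (1). Fano's inequality gives (1). ∎

### C. The Price of Synchronization

Lemma 1 gives the decoder the alignment of every read. Subtracting the entropy of that information yields a lower bound with a loss proportional to $t$ per cycle, which is useless for large $t$.

**Problem 1.** Does the true loss stay bounded as $t$ grows, for every channel?

**Problem 2.** In mixture mode, does the loss vanish with the error rates, uniformly over large $t$?

Both answers are positive.

## III. An Encoder Within a Constant of Capacity

We address Problem 1 by constructing $n\triangleq dC$ indicator functions of a read. As the program varies, their vector of expectations will fill a set of volume at least $K^{-n}$. Since $t$ reads estimate each expectation to within about $t^{-1/2}$, a packing of this set is a good code.

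### A. Locating a Stretch in a Read

For words of equal length $s$, let $\Delta$ be $s$ minus the length of a longest common subsequence. This is half the insertion–deletion distance, so it is a metric.

By [16], there are $\frac14$-synchronization strings of every length over a fixed alphabet $\{1,\dots,\Lambda\}$. In such a string, any two adjacent substrings of the same length $s\ge1$ satisfy $\Delta>3s/4$. By compactness there is a two-sided sequence $(\ell_b)_{b\in\mathbb Z}$ with this property. Write $\ell(b,s)=\ell_{b-s+1}\cdots\ell_b$.

Fix integers $g,h\ge2$ and put $m=h^2$. A *round* is $q$ cycles in grey-scale mode and one cycle in mixture mode. *Stretch* $b$ consists of $m_b=mg^{3\ell_b}$ rounds. Its *colour* $c_b$ is $1$ for odd $b$ and $2$ for even $b$. Stretch $1$ begins at cycle $1$, and stretch $B$ contains cycle $C$.

A word $v$ is *good for $b$* if

- $m_b/g\le|v|\le gm_b$, and
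- every $h$ consecutive symbols of $v$ contain more copies of $c_b$ than of $3-c_b$.

Its *weight* $w_b(v)$ is $0$ if it is good, and $1+|v|/m$ otherwise. A *configuration* is a sequence of words $V=(V_b)_{b\in\mathbb Z}$ of finite total weight.

The following notions depend only on the concatenation of the $V_b$. Give a position colour $1$ if the $h$ symbols starting there contain more 1s than 2s, and colour $2$ otherwise. A *run* is a maximal interval of positions of one colour. It has *label* $\ell\in\{1,\dots,\Lambda\}$ if its length lies in
$$[mg^{3\ell-1}-h,\ mg^{3\ell+1}+h].$$
These intervals are disjoint and lie above $m$. Other runs are unlabelled.

For a labelled run $R$, let $Z(R,s)$ be the labels of the $s$ labelled runs ending with $R$. We say that $R$ *matches* $k$ if
$$\Delta\big(Z(R,s),\ell(k,s)\big)\le s/2\quad\text{for all }s\ge1.\tag{2}$$
The *patch* of $R$ is the substring from the start of the previous labelled run to the end of the next one. A *probe at $k$* is the indicator that some labelled run matches $k$ and has its patch in a prescribed set of words.

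**Lemma 2.** There is a constant $K_0$, depending on $g$ but not on $h$, such that the following hold.

(a) In a configuration of weight zero, the labelled runs correspond to the stretches. The run of stretch $b$ matches $k$ if and only if $b=k$.

(b) If two configurations have weight at most $W$ and agree for $|b-k|\le K_0(W+1)$, then every probe at $k$ takes the same value on both.

*Proof.* The *core* of a good word $V_b$ consists of all but its last $h-1$ positions. All core positions have colour $c_b$. Call $b$ *regular* if $V_{b-1},V_b,V_{b+1}$ are good. The run containing the core of a regular $b$ is its *own run*. It cannot enter the neighbouring cores, so its length is within $h$ of $|V_b|$ and its label is $\ell_b$.

Every other labelled run meets a stretch that is not regular. Otherwise it would contain no core position, and would be shorter than $h$. At weight zero, therefore, all labelled runs are own runs. Taking $s=|b-k|$ in (2) proves (a).

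At weight at most $W$, at most $3W$ stretches are not regular. Stretch $b$ meets at most $2+|V_b|/m\le2+g^{3\Lambda+1}+w_b(V_b)$ labelled runs. Hence the irregular stretches, together with the labelled runs that are not own runs, number at most $K_1W$, where $K_1$ depends only on $g$. Put $E=\lceil K_1W\rceil+1$.

The *location* of a labelled run is the stretch containing its $h$-th position. The own run of $b$ has location $b$. If $R$ has location $b$ and $s>E$, then the labels of the last $s-E$ own runs up to $R$ form a subsequence of both $Z(R,s)$ and $\ell(b,s)$. Thus, for all $s$,
$$\Delta\big(Z(R,s),\ell(b,s)\big)\le E.$$

If $R$ matches $k\ne b$, then $s=|b-k|$ satisfies $3s/4<E+s/2$, so $|b-k|<4E$. Conversely, suppose $|b-k|<4E$. Since $\Delta(\ell(b,s),\ell(k,s))\le|b-k|$, condition (2) holds automatically for $s\ge10E$. A probe at $k$ is therefore determined by the part of the word containing the labelled runs located at distance less than $4E$ from $k$, their $10E$ predecessors and their successor.

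Suppose that the two configurations agree for $|b-k|\le18E$. Choose $b_-\in[k-17E,k-16E)$ and $b_+\in(k+16E,k+17E]$ that are regular in the first configuration, and hence in both. From the own run of $b_-$ to that of $b_+$, the configurations have the same symbols, runs and locations. This part contains at least $11E$ own runs on each side of $[k-4E,k+4E]$. It therefore determines the probe in both configurations, which proves (b). ∎

Fix a good *filler* word $O_b$ for each $b$, and from now on let $V_b=O_b$ for $b\notin[1,B]$. For a probe $f$ at $k$, let $f^{(s)}$ be its value after $V_b$ is replaced by $O_b$ for all $|b-k|>s$. Thus $f^{(-1)}$ is constant, and $f^{(s)}=f$ for large $s$.

Put $X=8^{K_0}$, which does not depend on $h$. For a complex measure $\mu$ on words, define
$$\|\mu\|_b\triangleq\sum_v|\mu(v)|\,X^{w_b(v)}.$$

**Lemma 3.** Let $\mu_1,\dots,\mu_B$ be complex measures with $\|\mu_b\|_b\le2$. For other $b$, let $\mu_b$ be the point mass at $O_b$.

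(a) For every probe $f$ at $k$ and every $s\ge0$,
$$\sum_{(V_b)_{|b-k|\le s}}\big|f^{(s)}-f^{(s-1)}\big|\prod_{|b-k|\le s}|\mu_b(V_b)|\le2X2^{-s}.$$
In particular, if the $V_b$ are independent with probability laws $\mu_b$, then $\Pr(f\ne f^{(s)})\le2X2^{-s}$.

(b) In the latter case, take a bounded number of probes $f_\alpha$ at each $k\in[1,B]$. Let $\xi_\alpha$ be the mean of $f_\alpha$ over $t$ independent configurations, minus its expectation. A quadratic form in $\xi$ with bounded coefficients, which couples only probes at the same $k$, has variance at most $KC/t^2$.

*Proof.* Let $W_s=\sum_{|b-k|\le s}w_b(V_b)$. By Lemma 2(b), $f^{(s)}\ne f^{(s-1)}$ implies $s\le K_0(W_s+1)$. Hence $|f^{(s)}-f^{(s-1)}|\le8^{-s}X^{W_s+1}$, and the sum in (a) is at most $8^{-s}X2^{2s+1}$.

For (b), define $\xi^{(s)}_\alpha$ from $f_\alpha^{(s)}$ in the same way. The fourth-moment bound for a mean of independent variables, together with (a), gives
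$$\|\xi_\alpha\|_{L^4}\le Kt^{-1/2},\qquad\|\xi_\alpha-\xi_\alpha^{(s)}\|_{L^4}\le Kt^{-1/2}2^{-s/4}.$$
The truncated variables at $k$ and at $k'$ are independent if $2s<|k-k'|$. So the parts of the form at $k$ and $k'$ have covariance at most $Kt^{-2}2^{-|k-k'|/8}$ in absolute value. Summing over $k,k'$ proves (b). ∎

### B. A Path from the Noiseless Machine

The decoder may add noise to its reads. We first show that this lets it simulate a whole interval of channels.

**Lemma 4.** There are a channel $\mathsf{Ch}(\gamma^*,\delta^*,r^*)$ with $r^*>0$ and a number $z_0\in[\frac12,1)$ with the following property. For each $z\in[z_0,1]$,
$$\mathsf{Ch}_z\triangleq\mathsf{Ch}\big(z\gamma^*,\,z\delta^*,\,1-z(1-r^*)\big)$$
is the given channel followed by another channel.

*Proof.* Summable complex measures on words form a Banach algebra under concatenation, and a channel acts on it as a continuous homomorphism. Let $\mathbf u$ be the law of a uniform symbol, and put $\mathbf v=1-\mathbf u$. The channel sends a symbol $a$ to
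$$(1+\gamma\mathbf v)^{-1}\big(\delta+(1-r-\delta)\mathbf u+ra\big).\tag{3}$$
With $\lambda=1+\gamma-\delta>0$, this is equivalent to
$$\mathbf v\mapsto\lambda(1+\gamma\mathbf v)^{-1}\mathbf v,\qquad a-\mathbf u\mapsto r(1+\gamma\mathbf v)^{-1}(a-\mathbf u).$$
Substitution shows that $(\lambda,\gamma,r)$ followed by $(\lambda',\gamma',r')$ has parameters $(\lambda\lambda',\ \gamma\lambda'+\gamma',\ rr')$. This is an invertible linear function of $(\lambda',\gamma',r')$.

Take $\delta'=r'=1/3$ and $0<\gamma'<r/3$, an interior point of the parameter domain. The composition has $\gamma^*>0$, $r^*>0$, $\delta^*=\delta'+\lambda'\delta>0$ and $1-r^*-\delta^*\ge r/3-\gamma'>0$. It is thus a valid channel, and every nearby channel is also a composition. ∎

Next we define a path of programs. In a stretch of colour $c$, the *ideal outcomes* are as follows. In mixture mode, every cycle appends $c$. In grey-scale mode, every cycle appends its symbol unless that symbol is $3-c$, so each round gives $c\,3\,4\cdots q$. Let $\theta^0$ be the resulting deterministic program, and let $O_b$ be its word for stretch $b$. The machine need not be able to run $\theta^0$.

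Define $\theta^1$ as follows. In mixture mode, average $\theta^0$ with the uniform distribution. In grey-scale mode, fix $p_-<p''<p'<p_+$, and append with probability $p'$ where $\theta^0$ appends and with probability $p''$ elsewhere. Put
$$\theta^z=(1-z)\theta^0+z\theta^1.$$
Increase $z_0$ so that, for $z\in[z_0,1]$, each $\theta^z_i$ is allowed and is a fixed distance from the boundary of the allowed set.

Consider the output of one round under $\theta^z$ and $\mathsf{Ch}_z$. Uniformly in $z\in[0,1]$, its length has exponential tails and a mean bounded away from zero. Its *excess*, the number of copies of $c$ minus the number of copies of $3-c$, has mean at least some $c_0>0$. Choose $g$ so that the mean length always lies in $[2/g,g/2]$. This fixes $X$.

As coordinates of a program we use the $n$ numbers $\theta_\alpha=\theta_i(a)$, where $\alpha=(i,a)$, $i\le C$, and $a$ is a non-ideal outcome. Let $b(\alpha)$ be the stretch containing cycle $i$. Cycles of stretch $B$ beyond $C$ are assigned the distributions $\theta^z_i$. Let $\mu_b(z,\theta)$ be the law of the output of stretch $b$ under $\theta$ and $\mathsf{Ch}_z$.

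**Claim 1.** For large $h$, each $O_b$ is good, and remains good if one outcome is changed. Moreover, there is $\eta\in(0,1)$, independent of $C$, such that $\mu_b(z,\theta)$ extends holomorphically to
$$z\in\Omega\triangleq\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\eta\},\qquad\theta\in\mathbb C^n,\quad\|\theta-\theta^z\|_\infty<4\eta,$$
with total mass $1$ and $\|\mu_b(z,\theta)\|_b\le2$.

*Proof.* The excess in $h$ consecutive ideal symbols grows linearly with $h$. Together with the choice of $g$, this gives the first assertion.

Take real $z\in[0,1]$ and $\theta=\theta^z$. A stretch has $O(h^2)$ rounds. By Chernoff and union bounds, the following hold with probability $1-o(1)$ as $h\to\infty$, uniformly in $z$:

- the output length lies in $[m_b/g,gm_b]$;
- no round emits more than $h^{1/4}$ symbols;
- every $j\ge\sqrt h$ consecutive rounds have excess at least $c_0j/2$.

Any $h$ consecutive symbols then have excess at least $\frac{c_0}2(h^{3/4}-2)-2h^{1/4}>0$, so $V_b$ is good. Also $\mathbb EX^{2|V_b|/m}=(1+O(1/m))^{m_b}=O(1)$. By Cauchy–Schwarz, for large $h$,
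$$\|\mu_b\|_b\le1+X\big(\mathbb EX^{2|V_b|/m}\big)^{1/2}\Pr(V_b\text{ is not good})^{1/2}\le\tfrac32.\tag{4}$$

Now use the algebra norm $\sum_v|\mu(v)|X^{|v|/m}$, which is at least $\|\mu\|_b/X$. For large $h$ we have $X^{1/m}\gamma^*<1+\gamma^*$. Then $1+z\gamma^*\mathbf v$ is invertible in this algebra for all $z$ near $[0,1]$. By (3), $\mu_b(z,\theta)$ is a finite product of holomorphic factors of mass $1$. There are only $2\Lambda$ kinds of stretch, so continuity and compactness extend (4) to a uniform complex neighbourhood, with $2$ in place of $\frac32$. ∎

Fix such an $h$. Let $Y^0$ be the ideal configuration. Let $Y^\alpha$ be the configuration in which only the outcome of cycle $i$ is changed, to $a$, where $\alpha=(i,a)$. These configurations have weight zero.

Let $P_\alpha$ be the patch of the run of $b(\alpha)$ in $Y^\alpha$, and let $f_\alpha$ be the probe at $b(\alpha)$ that accepts only $P_\alpha$. Define $\Phi_\alpha(z,\theta)$ as the integral of $f_\alpha$ against $\prod_b\mu_b(z,\theta)$. Write $D\Phi$ for the $n\times n$ Jacobian with respect to $\theta$.

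**Claim 2.** $D\Phi(0,\theta^0)$ is the identity matrix.

*Proof.* The channel $\mathsf{Ch}_0$ is noiseless, and $\Phi$ is affine in each $\theta_i$. So the $(\alpha,\alpha')$ entry is $f_\alpha(Y^{\alpha'})-f_\alpha(Y^0)$.

In mixture mode, changing one outcome is a substitution. In grey-scale mode, since $q\ge3$, it deletes or inserts a symbol that differs from both of its neighbours. In all cases the edited word, read from either end, first differs from the original at the site of the edit. Distinct changes therefore give distinct words.

Put $b=b(\alpha)$. By Lemma 2(a), only the run of stretch $b$ matters. Let $P_0$ be its patch in $Y^0$. Then $P_\alpha\ne P_0$, so $f_\alpha(Y^0)=0$.

The two ends of the patch are determined by the symbols within distance $h$ of two boundaries: the start of stretch $b-1$ and the end of stretch $b+1$. Suppose that the edit $\alpha'$ lies between these boundaries, more than $2h$ from both. Then the patch in $Y^{\alpha'}$ is $P_0$ with that edit, and it equals $P_\alpha$ exactly when $\alpha'=\alpha$.

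For any other $\alpha'$, the patch in $Y^{\alpha'}$ shares with $P_0$ a prefix or a suffix that extends beyond stretch $b$. The word $P_\alpha$ shares neither, so $f_\alpha(Y^{\alpha'})=0$. ∎

### C. The Determinant for the Noisy Machine

**Claim 3.** For $z\in\Omega$, and for $\theta,\theta'$ within $2\eta$ of $\theta^z$ in the maximum norm,
$$\|D\Phi(z,\theta)\|\le K,\qquad\|D\Phi(z,\theta)-D\Phi(z,\theta')\|\le K\|\theta-\theta'\|_\infty.$$

*Proof.* Expand $f_\alpha=f_\alpha^{(-1)}+\sum_{s\ge0}(f_\alpha^{(s)}-f_\alpha^{(s-1)})$ and integrate. Every $\mu_b$ has mass $1$, so the $s$-th integral depends only on the stretches within distance $s$ of $b(\alpha)$. By Claim 1 and Lemma 3(a), it is holomorphic and bounded by $2X2^{-s}$. Cauchy's estimate gives
$$|\partial\Phi_\alpha/\partial\theta_{\alpha'}|\le K2^{-|b(\alpha)-b(\alpha')|}\quad\text{when }\|\theta-\theta^z\|_\infty<3\eta.$$
Each stretch has a bounded number of coordinates. Hence all absolute row and column sums are bounded, and so is the operator norm. A second application of Cauchy's estimate, along complex lines in direction $\theta-\theta'$, gives the Lipschitz bound. ∎

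The next lemma is a standard fact of potential theory.

**Lemma 5.** If $F$ is holomorphic on $\Omega$ and $|F|\le1$, then
$$\int_{z_0}^1\log\frac1{|F(z)|}\,dz\le K\log\frac1{|F(0)|},$$
where $K$ depends only on $\Omega$ and $z_0$.

*Proof.* We may assume $F(0)\ne0$. Map $\Omega$ conformally onto the unit disc, fixing $0$. The interval becomes a compact smooth arc inside a disc $|w|<\varrho$ with $\varrho<1$. Factor $F$ into Blaschke factors and a zero-free function bounded by $1$. It suffices to treat each factor.

If a factor has no zero in $|w|<\varrho$, its negative log-modulus is nonnegative and harmonic there, and Harnack's inequality applies. A Blaschke factor with a zero $a$ in that disc contributes at most the integral of $\log(2/|w-a|)$ along the arc. This is bounded uniformly in $a$, while the contribution at $0$ is at least $\log(1/\varrho)$. ∎

For $x\in[0,1]^n$ put $\theta(z,x)=\theta^z+\eta zx$. We take $\eta$ small enough that this is an allowed program whenever $z\in[z_0,1]$.

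**Claim 4.** For some $z\in[z_0,1]$, the set of $x\in[0,1]^n$ with $|\det D\Phi(z,\theta(z,x))|\ge2^{-Kn}$ has volume at least $1/2$.

*Proof.* Let $K_2\ge2$ bound the operator norm in Claim 3. For each $x$, the function
$$F_x(z)=K_2^{-n}\det D\Phi(z,\theta(z,x))$$
is holomorphic on $\Omega$ and bounded by $1$. By Claim 2, $F_x(0)=K_2^{-n}$. Apply Lemma 5 and integrate over $x$. For some $z\in[z_0,1]$, the nonnegative function $x\mapsto\log(1/|F_x(z)|)$ has mean at most $Kn$. Markov's inequality finishes the proof. ∎

### D. From Determinant to Volume

A large determinant gives a large image only if the map does not fold too often. Some singular values may be very small, so the inverse function theorem is not enough. A degree count would allow $n^{\Theta(n)}$ preimages, whereas we need $2^{O(n)}$.

**Lemma 6.** Let $\Psi:[0,1]^n\to\mathbb R^n$ be continuously differentiable, with
$$\|D\Psi(x)\|\le1,\qquad\|D\Psi(x)-D\Psi(x')\|\le\|x-x'\|_\infty.$$
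For $A\ge1$, let $G=\{x:|\det D\Psi(x)|\ge2^{-An}\}$. Every point has at most $2^{KAn}$ preimages in $G$, where $K$ is absolute. Consequently,
$$\operatorname{vol}\Psi(G)\ge2^{-(K+1)An}\operatorname{vol}G.$$

*Proof.* Fix $y\in\mathbb R^n$. Put $\sigma_0=2^{-8}$ and $\sigma_{j+1}=\sigma_j^{5/4}$. We build a tree of points of the cube. For each preimage $x$ of $y$, it will have a branch $(p_j)$ with $\|x-p_j\|_\infty\le\sigma_j$. Level $0$ is a grid of at most $2^{8n}$ points.

Let $p$ be a node at level $j$, and write $\sigma=\sigma_j$. Let $U_p$ be the span of the right singular vectors of $D\Psi(p)$ with singular value below $\sigma^{1/2}$. A preimage $x$ with $\|x-p\|_\infty\le\sigma$ satisfies
$$\|D\Psi(p)(x-p)-(y-\Psi(p))\|_2\le\sigma^2\sqrt n.$$
Thus $p$ and $y$ determine the component of $x-p$ orthogonal to $U_p$ to within $\sigma^{3/2}\sqrt n$. The component in $U_p$ has norm at most $\sigma\sqrt n$, so a net of $(3\sigma^{-1/2})^{\dim U_p}$ points approximates it to the same accuracy. We obtain that many points $p'$, one of which satisfies $\|x-p'\|_2\le2\sigma^{3/2}\sqrt n$.

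Round the coordinates of $(x-p')/\sigma_{j+1}$ toward zero. The result is an integer vector $k$ with
$$\|k\|_1\le\|k\|_2^2\le4\tau n,\qquad\tau=\sigma^{1/2}.$$
The number of such vectors is at most
$$\tau^{-4\tau n}\sum_{k\in\mathbb Z^n}\tau^{\|k\|_1}=\tau^{-4\tau n}\Big(\frac{1+\tau}{1-\tau}\Big)^n\le2^{K\sigma^{1/4}n}.$$
Let the children of $p$ be all the points $p'+\sigma_{j+1}k$, clipped to the cube. One of them is within $\sigma_{j+1}$ of $x$, as required.

Descend the tree by uniform random choices. Since $\sum_j\sigma_j^{1/4}<\infty$, the branch chosen for $x$ is followed with probability at least
$$2^{-Kn}\prod_j(3\sigma_j^{-1/2})^{-\dim U_{p_j}}.$$
Let $s_1,\dots,s_n\le1$ be the singular values of $D\Psi(x)$. By Weyl's inequality, $\dim U_{p_j}\le\#\{i:s_i<2\sigma_j^{1/2}\}$. The numbers $\log(1/\sigma_j)$ grow geometrically, so for $x\in G$,
$$\sum_j\dim U_{p_j}\log(3\sigma_j^{-1/2})\le\sum_i\ \sum_{j:\,\sigma_j^{-1/2}<2/s_i}\log(3\sigma_j^{-1/2})\le K\sum_i\log\frac2{s_i}\le K(A+1)n.$$
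Each preimage in $G$ therefore has a branch of probability at least $2^{-KAn}$. A branch converges to its preimage, so these branches are distinct. This bounds the number of preimages, and the area formula gives the volume bound. ∎

### E. The Code

**Theorem 1.** Fix either mode of Section II-A, with $q\ge3$ in grey-scale mode, and any channel with $r>0$. There is a constant $\kappa$ such that, for all $C,t\ge1$, some code has at least $(t/\kappa)^{dC/2}$ programs and error at most $\min\{1/4,\kappa/C\}$. Every code with error at most $1/2$ has at most $2(4t)^{dC/2}$ programs. In particular,
$$\frac d2\log\frac t\kappa\le\mathsf{cap}_t\le\frac d2\log t+d.$$

*Proof.* The upper bounds follow from Lemma 1. For the lower bound, take $z$ from Claim 4. By Claim 3, the map $x\mapsto\Phi(z,\theta(z,x))$ satisfies the hypotheses of Lemma 6 after division by a constant. Its Jacobian is $\eta z\,D\Phi$, and $z\ge1/2$. By Claim 4 and Lemma 6, its image has volume at least $2^{-Kn}$.

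Choose a maximal subset of the image with pairwise Euclidean distances greater than $2\sqrt{n/t}$. Balls of this radius around its points cover the image, and each has volume at most $(8\pi e/t)^{n/2}$. The subset thus has at least $(t/\kappa)^{n/2}$ points. Take one program for each point.

The decoder first degrades every read to an output of $\mathsf{Ch}_z$, using Lemma 4. It appends a simulated output for the remaining cycles of stretch $B$, and pads both ends with the filler words. It then averages $(f_\alpha)_\alpha$ over the $t$ reads and selects the nearest point of the subset.

Let $\xi$ be the deviation of this average from its expectation. An error requires $\|\xi\|_2^2>n/t$, whereas $\mathbb E\|\xi\|_2^2\le n/(4t)$. Markov's inequality bounds the error by $1/4$. Lemma 3(b) and Chebyshev's inequality bound it by $K/C$. ∎

**Corollary 1.** Under the same assumptions, and for $t>\kappa$, the least number $C^*$ of cycles that store $N\ge1$ bits in one spot with error at most $1/4$ satisfies
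$$\frac{2(N-1)}{d\log(4t)}\le C^*\le\left\lceil\frac{2N}{d\log(t/\kappa)}\right\rceil.$$

*Remark.* For any $\rho\in(0,1)$, we may take $[p_-,p_+]$ to be a small fixed interval around $\rho$. Every program then has expected oligo length close to $\rho C$. The rate is $\frac12\log t-O(1)$, compared with at most $H(\rho)$ for deterministic oligos [1]. By Lemma 1, no other supersequence gains more than a constant over $A_q$.

## IV. The Exact Constant at Low Noise

We now address Problem 2. Lemmas 2 and 3 allow an arbitrarily weak watermark, so the programs can follow almost the same distribution as in the noiseless case.

**Theorem 2.** In mixture mode, for every $q\ge2$ and $\varepsilon>0$, there are $t_0$ and $\nu>0$ such that
$$\Big|\mathsf{cap}_t-\frac{q-1}2\log\frac t{2\pi e}-\log\frac{\pi^{q/2}}{\Gamma(q/2)}\Big|\le\varepsilon$$
for all $t\ge t_0$ and all channels with $\gamma+1-r\le\nu$.

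*Proof.* The upper bound is (1). It suffices to prove the lower bound with loss $(d+5)\varepsilon$.

*The programs.* Use the probabilities of the symbols $1,\dots,q-1$ as coordinates. Let $\mathcal J$ be the Jeffreys measure on the simplex, which has density $\prod_{a=1}^q\theta(a)^{-1/2}$ and total mass $J$.

Choose $\tau>0$ such that $\{\min_a\theta(a)\ge\tau\}$ has mass at least $2^{-\varepsilon}J$. Call a $j$-tuple from this set a *group of colour $c$* if
$$\sum_{i=1}^j\big(\theta_i(c)-\theta_i(3-c)\big)\ge1.$$
By symmetry and the central limit theorem, the proportion of such tuples tends to $1/2$. Fix $j$ so that they have product mass at least $(2^{-2\varepsilon}J)^j$.

Take $g=2$ and $h=u^2$, where $u$ is a large multiple of $2j$. Put $\zeta=m^{-10}$ and $\nu=m^{-21}$. Choose a marker $\omega\in\{1,2\}^u$ with two properties:

- it disagrees with each of its shifts by $1,\dots,u/2$ in at least three overlapping positions;
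- each of its halves contains both symbols at least twice.

A random word has these properties with probability tending to $1$.

Let $\mathcal D$ be the following set of programs. The first $u$ cycles of each stretch spell $\omega$, with each wrong symbol having probability in $[\zeta,2\zeta]$. The other cycles form groups of the colour of the stretch. On an incomplete last stretch we fix one such program, and the decoder simulates the missing cycles. This wastes boundedly many cycles, which we omit from $C$.

The set $\mathcal D$ is convex. A marker cycle contributes mass at least $\zeta^d$, and at most a fraction $u^{-3}$ of the cycles are marker cycles. So for large $u$,
$$\mathcal J^{\otimes C}(\mathcal D)\ge(2^{-3\varepsilon}J)^C.$$

*The probes.* The filler $O_b$ is now $\omega$ followed by $m_b-u$ copies of $c_b$. For $\alpha=(i,a)$ in stretch $b$, define a probe $f_\alpha$ at $b$ as follows. Find the first occurrence of $\omega$ in the patch with at most one mismatch, and treat it as the start of stretch $b-1$. Accept if the symbol at the offset of cycle $i$ is $a$.

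First ignore the channel. Any $h$ consecutive symbols of a stretch have mean excess at least $h/(2j)$. By Hoeffding's inequality, the stretch fails to be good with probability at most $m_be^{-h/(8j^2)}$. Its marker has two or more wrong symbols with probability at most $(2qu\zeta)^2$.

Suppose that each marker has at most one wrong symbol. A false occurrence of $\omega$ then cannot overlap a marker in $u/2$ or more positions. So one half of it lies in the non-marker part of a stretch. This is impossible in a filler. Elsewhere, such a half has at most one mismatch with probability at most $(u+1)(1-\tau)^{u/2-1}$.

The channel alters each symbol with probability at most $\nu$. Hence (4) holds for large $u$, and Lemma 3 applies.

Put $s_0=\lceil30\log m\rceil$. With probability $1-O(m^{-19})$, none of the above failures and no channel error occurs within $s_0$ stretches of $b$. In that event, Lemma 2(a) shows that $f_\alpha^{(s_0)}$ equals the indicator $\mathbf 1_\alpha$ that cycle $i$ produced $a$. Lemma 3(a) now gives, uniformly on $\mathcal D$,
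$$\Pr(f_\alpha\ne\mathbf 1_\alpha)\le m^{-18}.\tag{5}$$

Let $\Phi(\theta)=(\mathbb Ef_\alpha)_\alpha$. An entry of $D\Phi-I$ is a difference of two conditional expectations of $f_\alpha-\mathbf 1_\alpha$, given the outcome of one cycle. Every outcome has probability at least $\zeta$, so by (5) the entry is at most $2m^{-8}$ in absolute value. If that cycle is $s\ge1$ stretches away, then $f_\alpha^{(s-1)}$ and $\mathbf 1_\alpha$ do not depend on it. Lemma 3(a) then also bounds the entry by $8X2^{-s}/\zeta$.

Use the first bound for $s\le s_0$ and the second for $s>s_0$. Summing rows and columns gives $\|D\Phi-I\|\le1/m$ for large $u$. Since $\mathcal D$ is convex, $\Phi$ is injective on $\mathcal D$. Also $|\det D\Phi|\ge(1-1/m)^n$.

*The code.* Let $y_i$ be the part of $\Phi(\theta)$ belonging to cycle $i$, and let $\hat y_i$ be its empirical estimate from the $t$ reads. Complete both by a $q$-th coordinate so that they sum to $1$. By (5), $y_i(a)/\theta_i(a)=1+O(m^{-8})$. Define
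$$Q(y,\hat y)=\sum_{a=1}^q\frac{(\hat y(a)-y(a))^2}{y(a)}.$$
A program *passes* if $t\sum_iQ(y_i,\hat y_i)\le(1+\varepsilon)n$. Draw the codewords independently from $\mathcal J^{\otimes C}$ conditioned on $\mathcal D$, and decode to the unique codeword that passes.

For the true program, (5) gives $t\,\mathbb EQ(y_i,\hat y_i)=d+O(m^{-8})$. For large $u$, Lemma 3(b) and Chebyshev's inequality show that it passes with probability tending to $1$ as $C\to\infty$.

For an independent program, apply the exponential Markov inequality and change variables from $\theta$ to $y=\Phi(\theta)$. For large $u$, the Jacobian and the change of density together cost at most $2^{\varepsilon C}$. The probability of passing is therefore at most
$$e^{(1+\varepsilon)n/2}\,(2^{-4\varepsilon}J)^{-C}\prod_{i=1}^C\int_{\min_ay(a)\ge\zeta/2}e^{-tQ(y,\hat y_i)/2}\,d\mathcal J(y).$$

Now fix $u$ and let $t$ grow. Since $Q\ge\|y-\hat y_i\|_2^2$, the region $\|y-\hat y_i\|_2>t^{-1/4}$ contributes at most $Je^{-\sqrt t/2}$ to each integral. On the remaining region, every $y(a)$ is constant up to a factor $1+o(1)$. With these values fixed, $Q$ is a quadratic form in $d$ variables with determinant $1/\prod_ay(a)$, and its Gaussian integral cancels the Jeffreys density. Each integral is thus at most $2^\varepsilon(2\pi/t)^{d/2}$ for $t\ge t_0$, where $t_0$ depends on neither $\hat y_i$ nor the channel.

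A union bound over the codewords, followed by expurgation, achieves every rate below
$$\frac d2\log\frac t{2\pi e}+\log J-(d+5)\varepsilon.\qquad∎$$

## V. Discussion

The limit of one bit per cycle in [1] comes from assigning a single sequence to each spot. With the same four nucleotides and the same supersequence, control of the exposure gives asymptotically one more bit per cycle for each fourfold increase in reads. Mixtures of four nucleotides give three. In our model, insertions, deletions and substitutions change only the additive constant.

The results have several limitations. The constant $\kappa$ from the proof is very large, so Theorem 1 does not predict gains at present sequencing depths. The codes come from packing and random selection, and we give no efficient encoder or decoder. We assume that probabilities can be set precisely, that the channel is known, and that reads are already grouped by spot. In particular, barcodes are not charged, as in [1]. Grey-scale synthesis with $q=2$ is not covered, because Claim 2 uses a third symbol to make single deletions distinguishable.

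It remains open whether $\mathsf{cap}_t-\frac d2\log t$ converges for every fixed channel. A second question is whether, in grey-scale mode with a noiseless channel, the loss relative to aligned reads tends to zero uniformly in $t$ as $q\to\infty$.
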